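# Number of Local Maxima of the Likelihood in Neural Networks with a Redundant Hidden Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilayer perceptron with one more hidden unit than the true function needs has a conic singularity, at which the likelihood ratio diverges. This paper counts the local maxima of the likelihood around that singularity. The count depends on the sigmoid through one algebraic property: whether its derivative is a Pearson density. With $d$ inputs and the slope of the redundant unit bounded by $B$, the expected number is asymptotic to a multiple of $B^d$ for every non-Pearson sigmoid, such as tanh, and of $B^{(3d-2)/4}$ for the probit. For the remaining Pearson sigmoids, such as arctan, it is bounded if $d\le2$, logarithmic if $d=3$, and of order $B^{(d-3)/2}$ if $d\ge4$. For $n$ equispaced scalar inputs the bound on the slope is removed. The exact orders are then $n$ for tanh, $\sqrt{n/\log n}$ for the probit, and $n^{1/4}$ for arctan.

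## 1 Introduction

When a neural network has a redundant hidden unit, its true parameter is unidentifiable. Fukumizu ([1]) described this situation as a conic singularity in the sense of Dacunha-Castelle and Gassiat ([2]). Extending an idea of Hartigan ([3]), he showed that steep sigmoids supply many almost independent tangent directions, so that the likelihood ratio diverges. That result concerns the height of the likelihood. We ask how many peaks the steep sigmoids create, and whether the answer depends on the choice of sigmoid.

Local optima of sigmoidal networks have mostly been studied by construction. Sontag and Sussmann ([4]) and Ding, Li and Sun ([5]) give data for which spurious optima exist. Auer, Herbster and Warmuth ([6]) design $n$ examples on which a single neuron has $\lfloor n/d\rfloor^d$ of them. Fukumizu and Amari ([7]) obtain critical points by embedding smaller networks, and Sontag ([8]) gives a rough upper bound on critical points for generic data.

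For random data, Reeds ([9]) counts the false maxima of the Cauchy likelihood. Mei, Bai and Montanari ([10]) match empirical critical points with those of the population risk, under a nondegeneracy condition which fails at a singularity. Maillard, Ben Arous and Biroli ([11]) count the critical points of one neuron with weights on a sphere, when $d$ is proportional to $n$. None of these works gives the growth of the number of local maxima at a singularity for noisy data.

We determine this growth for units whose transition passes through the interior of the input domain. The orders of the expected number are as follows.

| Sigmoid | Slope at most $B$, with $B\to\infty$ and $B=o(n/\log n)$ | Unbounded slope, $d=1$, equispaced inputs |
|---|---|---|
| tanh | $B^d$ | $n$ |
| probit | $B^{(3d-2)/4}$ | $\sqrt{n/\log n}$ |
| arctan | $O(1)$, $\log B$, $B^{(d-3)/2}$ for $d\le2$, $d=3$, $d\ge4$ | $n^{1/4}$ |

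In the middle column, every sigmoid in the class considered behaves like one of these three.

The method is the Kac–Rice formula ([12]). For a Pearson sigmoid, the likelihood equations prevent the noise part of the Hessian from being definite. For the probit and arctan with $d=1$, this is the maximum principle for the heat and Laplace equations, the first of which is familiar from scale-space theory ([13]). Local maxima then survive only through the small Fisher information term of the Hessian, and the exponents measure how often they do.

## 2 Redundant Unit and Pearson Sigmoids

### 2.1 Preliminaries

Let $\Omega\subset\mathbb R^d$ be a compact convex set with interior points, and let $Q$ be a probability on $\Omega$ with a continuous positive density $q$.

**[Condition on the sigmoid (S)]** The function $s$ is smooth, $s'>0$, and $|s^{(k)}(u)|\le C(1+|u|)^{-k-1}$ for $k=1,2,3$.

Let $\varphi(x;\theta)=b_0+\sum_{k=1}^Kb_ks(a_k\cdot x+c_k)$ be the perceptron with $K\ge0$ hidden units. The true function is $\varphi_0=\varphi(\cdot\,;\theta_0)$.

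**[Condition on the true function (T)]** The partial derivatives of $\varphi(\cdot\,;\theta)$ at $\theta_0$ are linearly independent on $\Omega$.

This holds for $K=0$, and for every minimal tanh network ([14]). Both conditions are assumed throughout.

We observe $Y_i=\varphi_0(X_i)+\varepsilon_i$ for $1\le i\le n$. The $\varepsilon_i$ are independent standard normal variables, independent of the inputs. The model has $K+1$ hidden units:
$$f=\varphi(\cdot\,;\theta)+b\,s(u),\qquad u(x)=a(\omega\cdot x-t),\quad a>0,\ |\omega|=1 .$$
Functions on $\Omega$ are identified with their vectors of values at the inputs. The log likelihood ratio is then $L_n=\frac12(\|\varepsilon\|^2-\|Y-f\|^2)$.

Fix a compact set $J$ of pairs $(\omega,t)$, with positive measure and null boundary, such that each hyperplane $\omega\cdot x=t$ meets the interior of $\Omega$. For $d=1$, $d\omega$ is counting measure on $\{\pm1\}$. Fix also a sufficiently small open ball $\Theta$ about $\theta_0$ and a sufficiently large $a_0$, neither depending on $n$. We study
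$$N_n(B)=\#\{\text{local maxima of }L_n\text{ with }\theta\in\Theta,\ b\in\mathbb R,\ (\omega,t)\in J,\ a_0\le a\le B\}.$$
These are local maxima in the full parameter space. The restrictions only select which ones are counted.

The symbol $E$ denotes expectation given the inputs, and $Q_n$ is their empirical distribution. The relations $\lesssim$ and $\asymp$ hold up to constants independent of $n$ and $u$. For a symmetric matrix, $\det_+H$ equals $\det H$ if $H\succ0$ and zero otherwise. It is monotone in the matrix order. We put $m=d+1$.

### 2.2 Pearson sigmoids

Let $\psi=s''/s'$. We define the *type* $r$ of $s$ as follows.

- $r=1$ if $\psi$ is affine. Then $s'$ is a multiple of a normal density. We put $P_0=1$.
- $r=2$ if $\psi=L_0/P_0$, where $L_0$ is affine and $P_0$ is a positive polynomial of degree two.
- $r=0$ otherwise.

Types 1 and 2 are the solutions of Pearson's differential equation ([15]) which satisfy (S). Type 2 contains the Student sigmoids, given by $s'(u)=(1+u^2)^{-(\nu+1)/2}$ with $\nu\ge1$. The cases $\nu=1,2$ are $\arctan u$ and $u/\sqrt{1+u^2}$. The function tanh has type 0, since $\psi=-2\tanh$ is not rational.

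**Proposition 1.** *Let $P(u,z)$ be a nonzero polynomial of degree at most two on $\mathbb R\times\mathbb R^{d-1}$. There is an affine $L(u,z)$ with $Ps''(u)=Ls'(u)$ if and only if $r\ge1$ and $P$ is a multiple of $P_0$.*

*Proof.* Sufficiency is clear. For necessity, fix $z$ with $P(\cdot,z)\not\equiv0$. Then $\psi$ is rational. In lowest terms its numerator has degree at most one, and its denominator has degree at most two and no real zero. Hence $r\ge1$. Moreover $\psi$ is not constant, because $s'$ is integrable.

If $r=1$, comparing degrees in $P\psi=L$ shows that $P$ is constant. If $r=2$, then $PL_0=LP_0$. The polynomial $P_0$ is irreducible over $\mathbb R$ and does not divide $L_0$, so it divides $P$. ∎

As a quadratic form in $(1,u,z)$, $P_0$ is positive semidefinite of rank $r$.

## 3 Local maxima around the singularity

### 3.1 Intensity of local maxima

For a unit $u$, let $z$ be orthonormal coordinates on $\omega^\perp$, and take $\ell=(1,u,z)$ as a basis of the affine functions. The derivatives of $s(u+y\cdot\ell)$ at $y=0$ are
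$$g_j=s'(u)\ell_j,\qquad g_{jk}=s''(u)\ell_j\ell_k\qquad(1\le j,k\le m).$$
Let $V\subset\mathbb R^n$ be their span. Let $\Pi$ be the projection onto the orthogonal complement of the $g_j$, and put
$$V_0=\Pi V,\qquad G=(\langle g_j,g_k\rangle),\qquad A(v)=(\langle v,\Pi g_{jk}\rangle).$$

Let $D$ be the $n\times p$ Jacobian of $f$ in $(\theta,b)$. Let $T$ be the span of its columns and the $g_j$, with orthogonal projection $P_T$. A parameter with $b\ne0$ is critical exactly when the residual $e=Y-f$ is orthogonal to $T$. The Hessian of $-L_n$ at such a point is
$$H(e)=H(0)-\operatorname{diag}\big(R(e),\,bA(e)\big).$$
Here $H(0)$ is the Gram matrix of $(D,bg_1,\dots,bg_m)$. The matrix $R(e)=\langle e,\partial_\theta^2\varphi\rangle$ is bordered by a zero row and column for $b$. From now on $\xi$ is a standard normal vector in $\mathbb R^n$.

**Proposition 2.** *Suppose $\dim T=p+m$ for all $\theta\in\Theta$ and all $u$ in a Borel set $U$. The expected number of local maxima with $\theta\in\Theta$ and $u\in U$ is $\int_U\rho\,a^{d-1}da\,d\omega\,dt$, where*
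$$\rho=\iint\frac{\exp(-\|P_T(f-\varphi_0)\|^2/2)}{(2\pi)^{(p+m)/2}}\,\frac{E\det_+H(e)}{\sqrt{\det H(0)}}\,d\theta\,db,\qquad e=(\mathrm{Id}-P_T)(\xi+\varphi_0-f).\tag{1}$$

*Proof.* The quadruples $(\theta,b,u,e)$ with $e\perp T$ form an $n$-dimensional manifold, which we map to $Y=f+e$.

If $(\theta,0,u)$ is a local maximum, so is $(\theta,0,u')$ for every $u'$ near $u$. Then $e\perp s(u')$ for these $u'$, and hence $e\perp T$. Such $Y$ lie in the image of the hypersurface $b=0$, which is a null set.

For $b\ne0$, differentiating the constraint $e\perp T$ shows that the Jacobian of the map is $|\det H(e)|/\sqrt{\det H(0)}$. By Sard's theorem, the critical points are almost surely nondegenerate. The area formula, applied to the normal density of $Y$, gives (1) as the intensity in the coordinate $y$. Finally, $dy=a^{d-1}da\,d\omega\,dt$ at $y=0$. ∎

### 3.2 Localized tangent vectors

The divergence criterion of [1] asks for unit tangent vectors which converge to zero in probability. We use an empirical version of that property, applied to the derivatives of the unit:
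$$\eta=\sup_{0\ne v\in V}\frac{\|v\|_1}{\sqrt n\,\|v\|}\ \ge\ n^{-1/2}.$$
When $\eta$ is small, the rest of the network enters (1) through a single number. Let $M=D^TD/n$ at $\theta=\theta_0$, put $\tau^2=(M^{-1})_{pp}$, and define
$$F_\beta(v)=\det{}_+(\beta G-A(v)),\qquad I(\beta)=\frac{EF_\beta(\xi)}{\sqrt{\det G}}\qquad(\beta>0).$$

**Theorem 1.** *Fix $c_0>0$, and take $\Theta$ sufficiently small. Along any sequence of inputs and units with $M\succeq c_0\,\mathrm{Id}$, $G\succ0$ and $\eta\to0$,*
$$\rho=(1+o(1))\,(2\pi)^{-m/2}\,E\,I\big(\tau|\zeta|/\sqrt n\big),$$
*where $\zeta$ is standard normal. In particular, $\rho\asymp I(n^{-1/2})$ for small $\eta$.*

*Remark.* The error is multiplicative. This is needed because $I$ will be polynomially or even exponentially small.

The proof uses the following stability property. Its constants depend only on $d$.

**Lemma 1.** *(i) $I$ is nondecreasing, and $I(\lambda\beta)\le\lambda^CI(\beta)$ for $\lambda\ge1$.*

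*(ii) Let $v$ be a normal vector in $V_0$ with mean $\mu$ and covariance between $\frac12\mathrm{Id}$ and $\mathrm{Id}$. For every $\lambda\ge0$,*
$$E[F_\beta(v);\|v\|\ge\lambda]\le Ce^{\|\mu\|^2/2-\lambda^2/8}\,EF_\beta(\xi).$$

*Proof.* Monotonicity follows from that of $\det_+$. We have $F_{\lambda\beta}(v)=\lambda^mF_\beta(v/\lambda)$. On $V_0$, the density of $\xi/\lambda$ is at most $\lambda^{\dim V_0}$ times that of $\xi$. This proves (i).

On $\|v\|\ge\lambda$, the density in (ii) is at most $C\exp(\|\mu\|^2/2-\lambda^2/8-\|v\|^2/8)$. The factor $e^{-\|v\|^2/8}$ is proportional to the density of $2\xi$, and $F_\beta(2\xi)\le2^mF_\beta(\xi)$. ∎

*Proof of Theorem 1.* Put $h=\sqrt n(\theta-\theta_0,b)$, and let $r_0$ be the radius of $\Theta$. Taylor expansion gives
$$f-\varphi_0=Dh/\sqrt n+\delta_h,\qquad\|\delta_h\|\le C\min\{r_0|h|,\ |h|^2/\sqrt n\},$$
and $D^TD/n=M+O(|\theta-\theta_0|)$.

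The entries of $D$ are bounded. Hence, for small $r_0$, we have $|\langle Dx,v\rangle|\le C\eta\|Dx\|\,\|v\|$ for all $x\in\mathbb R^p$ and $v\in V$. It follows that
$$(1-C\eta)\operatorname{diag}(D^TD,b^2G)\preceq H(0)\preceq(1+C\eta)\operatorname{diag}(D^TD,b^2G),\tag{2}$$
and that $P_T$ has norm at most $C\eta$ on $V_0$. In particular, $\dim T=p+m$.

Let $v$ be the projection of $e$ on $V_0$, so that $A(e)=A(v)$. Its mean has norm at most $\|\delta_h\|$, and its covariance lies between $(1-C\eta^2)\mathrm{Id}$ and $\mathrm{Id}$. Consider the ratio
$$k(h)=\frac{E\det_+H(e)}{\det(D^TD)\,|b|^m\,EF_{|b|}(\xi)}.$$

(a) *Upper bound.* We use (2), Fischer's determinant inequality, and $\det_+(\mathrm{Id}+X)\le e^{\operatorname{tr}X}$. With $\pm$ the sign of $b$, they give
$$\det{}_+H(e)\le(1+C\eta)\det(D^TD)\,\exp\langle e,x\rangle\;|b|^mF_{(1+C\eta)|b|}(\pm v),$$
where $x$ is a nonrandom vector with $\|x\|\le C/\sqrt n$.

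Under the expectation, the exponential shifts the mean of $v$ by $O(n^{-1/2})$ and contributes a factor $\exp O((1+\|\delta_h\|)/\sqrt n)$. Lemma 1 therefore gives $k(h)\le Ce^{C\|\delta_h\|^2}$ for all $h$.

For fixed $h$, the ratio of the shifted density of $v$ to the standard normal density tends to one uniformly on balls. Lemma 1(ii) controls their complements. Thus $\limsup k(h)\le1$.

(b) *Lower bound.* Fix $h$ and $\lambda$. Given $v$ with $\|v\|\le\lambda$, the entries of $R(e)/\sqrt n$ are normal with bounded means and variances. So $\|R(e)\|\le n^{3/4}$ with conditional probability tending to one, uniformly in such $v$. On this event, (2) gives
$$\det{}_+H(e)\ge(1-o(1))\det(D^TD)\,|b|^mF_{(1-C\eta)|b|}(\pm v).$$
Compare densities on the ball, apply both parts of Lemma 1, and let $\lambda\to\infty$. We obtain $\liminf k(h)\ge1$.

(c) *Integration.* In the variable $h$, the integrand of (1) is
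$$(1+O(\eta))\,(2\pi)^{-(p+m)/2}\,e^{-\|P_T(f-\varphi_0)\|^2/2}\sqrt{\det(D^TD/n)}\;k(h)\,I(|h_p|/\sqrt n).$$
For fixed $h$, the exponent is $-h^TMh/2+o(1)$. For small $r_0$, part (a) and Lemma 1(i) bound the integrand by $Ce^{-c|h|^2}I(n^{-1/2})$. Lemma 1(i) also gives $EI(\tau|\zeta|/\sqrt n)\asymp I(n^{-1/2})$. Dominated convergence finishes the proof, since $h_p$ has variance $\tau^2$ under $N(0,M^{-1})$. ∎

## 4 Local Maxima of Multilayer Perceptrons

We consider two input designs.

**[Conditions on inputs]**

- (I1) The $X_i$ are i.i.d. with law $Q$, and $B_n=o(n/\log n)$.
- (I2) $d=1$, $Q$ is uniform on $[0,1]$, $X_i=i/n$, and $B_n=o(n)$.

Under (I1), assertions hold for almost every input sequence. For the types $r=0,1,2$, respectively, define
$$\gamma=0,\quad\frac{d+2}2,\quad d+3,\qquad\text{and}\qquad\kappa=d-\frac\gamma2=d,\quad\frac{3d-2}4,\quad\frac{d-3}2 .$$

**Theorem 2.** *Assume (I1) or (I2), with $B_n\to\infty$. There is a nonrandom constant $C_*>0$ such that*
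$$EN_n(B_n)\sim C_*B_n^\kappa/\kappa\ \ (\kappa>0),\qquad EN_n(B_n)\sim C_*\log B_n\ \ (\kappa=0),\qquad EN_n(B_n)=O(1)\ \ (\kappa<0).$$
*If $r=0$, then also $E\,|N_n(B_n)/B_n^d-C_*/d|\to0$.*

To measure the discrepancy of the inputs, let $\Delta(u)$ be the maximum of $a|(Q_n-Q)k|$ over the following functions $k$:

- the products of two of the $g_j,g_{jk}$;
- the function $(1+|u|)^{-1}$;
- the products of two columns of $D$ at $\theta_0$, divided by $a$.

**Lemma 2.** *There is a continuous positive function $c$ on $J$ such that $a^{\gamma/2}\rho-c(\omega,t)\to0$, uniformly on $J$, as $a\to\infty$ and $\Delta\to0$.*

*Proof.* By compactness, we may take a sequence along which $(\omega,t)$ and the frame $z$ converge. By (S), all $g_j,g_{jk}$ are $O((1+|u|)^{-1})$. A change of variables and dominated convergence show that $a/n$ times their inner products converge to their inner products in
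$$\langle g,\tilde g\rangle_*=\int_{\{z:\,t\omega+z\in\Omega\}}\int_{\mathbb R}g\tilde g\,du\;q(t\omega+z)\,dz .\tag{3}$$
A combination $v$ of unit norm in (3) has $\|v\|^2\asymp n/a$ and $\|v\|_1\lesssim(n/a)\log a$. Hence $\eta\to0$.

The matrix $M$ converges to the Gram matrix of $\partial_\theta\varphi$ and a step function. This limit is positive definite by (T), because the step is not almost everywhere equal to a continuous function. Compactness of $J$ provides $c_0$. Thus Theorem 1 applies, and $\tau$ converges to a positive limit.

Put $G'=aG/n$ and $A'=\sqrt{a/n}\,A(\xi)$. Then $G'\to\Gamma\succ0$, and $A'$ converges in law to a centered normal matrix $A_*$. Moreover,
$$I(\tau|\zeta|/\sqrt n)=\frac{E\det_+(\delta G'-A')}{\sqrt{\det G'}},\qquad\delta=\frac{\tau|\zeta|}{\sqrt a},$$
where $\zeta$ is held fixed.

Identify symmetric matrices $P$ with quadratic polynomials. The variance of $\operatorname{tr}(PA_*)$ is the squared distance, in (3), from $Ps''$ to the span of the $g_j$. Proposition 1 tells us when it vanishes.

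If $r=0$, then $A_*$ has a positive density on all symmetric matrices, and we obtain
$$c(\omega,t)=(2\pi)^{-m/2}\,E\det{}_+A_*\big/\sqrt{\det\Gamma}>0.\tag{4}$$

If $r\ge1$, both $A'$ and $A_*$ lie in the hyperplane $\operatorname{tr}(P_0A)=0$. On this hyperplane, the densities of $A'$ converge to a nondegenerate normal density $p_*$. After a fixed change of basis, we may assume $P_0=\operatorname{diag}(\mathrm{Id}_r,0)$. Substitute
$$\delta G'-A'=SWS,\qquad S=\operatorname{diag}(\sqrt\delta\,\mathrm{Id}_r,\ \mathrm{Id}_{m-r}).$$
Then $W$ ranges over the hyperplane $\operatorname{tr}W_{11}=\operatorname{tr}(P_0G')$. The Jacobian and the determinant together contribute $\delta$ to the power
$$\Big(\frac{r(r+1)}2-1\Big)+\frac{r(m-r)}2+r=\gamma .$$

If $W\succ0$, then $W_{11}$ is bounded and $\|W_{12}\|^2\lesssim\|W_{22}\|$. The density is at most $Ce^{-c\|W_{22}\|^2}$. Dominated convergence gives
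$$\delta^{-\gamma}E\det{}_+(\delta G'-A')\ \to\int_{\operatorname{tr}W_{11}=\operatorname{tr}(P_0\Gamma)}\det{}_+W\;p_*(\operatorname{diag}(0,W_{22}))\,dW\in(0,\infty).$$

Lemma 1(i) justifies taking the expectation over $\zeta$ in all three cases. The limits are continuous in $(\omega,t)$, since (3) and the limit of $\tau$ are. ∎

*Proof of Theorem 2.* By Lemma 3 in the Appendix, $\Delta\to0$ uniformly for $a_0\le a\le B_n$. Choose $a_0$ so that Lemma 2 gives $\rho\asymp a^{-\gamma/2}$ whenever $a\ge a_0$ and $\Delta$ is small. Integration in Proposition 2 proves the assertions on the mean, with $C_*=\int_Jc$.

For $r=0$, Lemma 5 gives $N_n(B_n)/B_n^d\ge C_*/d-o_p(1)$. A nonnegative sequence with this property, whose mean tends to $C_*/d$, converges to $C_*/d$ in $L^1$. ∎

*Remark.* The comparison between sigmoids is asymptotic, and the constant for tanh is very small. The logistic density is close to a Student density ([16]), so tanh nearly satisfies Pearson's equation. For $d=1$, the two diagonal entries of $A_*$ have correlation about $-0.993$, and (4) is about $6\times10^{-8}$. These numerical values are not used in the proofs.

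When $a$ exceeds $n$, the transition of the unit covers only a few inputs, and the limit (3) no longer applies. For the Pearson sigmoids below, these units supply most of the expected number of local maxima.

**Theorem 3.** *Let $X_i=i/n$ and $J=\{1\}\times[t_1,t_2]$, with $0<t_1<t_2<1$. Then*
$$EN_n(\infty)\asymp\begin{cases}n&\text{for }s=\tanh,\\ \sqrt{n/\log n}&\text{for }s'(u)=e^{-u^2/2},\\ n^{\nu/(2\nu+2)}&\text{for }s'(u)=(1+u^2)^{-(\nu+1)/2},\ \nu\ge1.\end{cases}$$
*For tanh, both $N_n(\infty)/n$ and its reciprocal are $O_p(1)$.*

*Proof.* By Lemma 3, $\Delta\lesssim a/n$. For a small constant $\alpha_0$, Lemma 2 shows that the range $a\le\alpha_0n$ contributes amounts of order $n$, $n^{1/4}$ and $1$ in the three cases.

For $a\ge\alpha_0n$, Lemma 4 gives $\eta\to0$ uniformly. The entries of $M$ remain within $O(1/n)$ of their values under $Q$. Theorem 1 therefore gives $\rho\asymp I(\beta)$, with $\beta=n^{-1/2}$.

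(a) *Coordinates.* Number the inputs by integers $y$, with $y=0$ for the input nearest to $t$. Then
$$u=\alpha(y-\lambda),\qquad\alpha=a/n,\qquad|\lambda|\le\tfrac12,\qquad da\,dt=d\alpha\,d\lambda.$$
The number of choices of the nearest input is of order $n$. It remains to estimate $\iint\rho\,d\alpha\,d\lambda$ over $\alpha\ge\alpha_0$ for one choice. By symmetry, we take $\lambda\ge0$.

Write $w_y=s'(\alpha(y-\lambda))$, so that $w_0\ge w_1\ge w_{-1}$. Express $G$ and $A=A(\xi)$ in the basis $(1,y)$, with indices $0,1$:
$$G_{jk}=\sum_yw_y^2y^{j+k},\qquad A_{jk}=A_{j+k},\qquad A_k=\langle\xi,\Pi(w\psi y^k)\rangle.$$
In all three cases, $\sum_{y\ne0}w_y^2y^2\lesssim w_1^2$. Hence $G\asymp\operatorname{diag}(w_0^2,w_1^2)$ in the matrix order, $|G_{01}|\lesssim w_1^2$, and
$$\rho\asymp\frac{\alpha\,E\det_+(\beta G-A)}{w_0w_1}.\tag{5}$$
Standard deviations are estimated by
$$w_{-1}|k(-1)-2k(0)+k(1)|\lesssim\|\Pi(wk)\|\le\|w(k-L)\|,\tag{6}$$
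which holds for any function $k(y)$ and any affine $L$.

(b) *Tanh.* Here $w_y\asymp e^{-2\alpha|y-\lambda|}$ and $\psi=-2\tanh u$. Taking $L$ constant in (6) gives $\operatorname{sd}A_0\lesssim w_1$. Taking $L=-2y$ gives $\operatorname{sd}A_2\lesssim w_1e^{-\alpha}$. Bounding $\det_+$ by the product of the absolute diagonal entries, we obtain
$$\rho\lesssim\alpha(\beta w_0+w_1/w_0)(\beta w_1+e^{-\alpha})\lesssim\alpha e^{-\alpha}.$$
Thus $EN_n(\infty)\asymp n$, and $N_n(\infty)/n=O_p(1)$. The reciprocal is $O_p(1)$ because the last assertion of Theorem 2 holds for every $B_n\to\infty$ with $B_n=o(n)$.

(c) *Probit.* Here $\psi=-\alpha(y-\lambda)$. Consequently
$$A_0=0,\qquad A_2=\tilde A-\lambda A_1,\qquad\tilde A=-\alpha\langle\xi,\Pi(w(y^3-y))\rangle.$$
By (6), $\operatorname{sd}A_1\asymp\alpha w_{-1}$ and $\operatorname{sd}\tilde A\lesssim\alpha w_2$. Also,
$$\det(\beta G-A)=\beta^2\det G+\beta G_{00}(\lambda A_1-\tilde A)+2\beta G_{01}A_1-A_1^2.\tag{7}$$

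Drop the last term, and use $w_{-1}/w_1=e^{-2\alpha^2\lambda}$, $w_2/w_1\le e^{-\alpha^2}$ and $w_1\le e^{-\alpha^2/8}$. Then (5) gives
$$\rho\lesssim\beta\alpha^2\big(\lambda e^{-2\alpha^2\lambda}+e^{-\alpha^2/8}\big).$$
Put $\alpha_*=\frac18\sqrt{\log n}$. The integral of this bound over $\alpha\ge\alpha_*$ is $O(\beta/\alpha_*)$.

For $\alpha\le\alpha_*$, put $X=\beta G_{00}|\beta G_{11}-A_2|$, so that $EX^3\lesssim\beta^3$. We have $\det_+(\beta G-A)\le X\,1\{|A_1-\beta G_{01}|^2\le X\}$. Splitting at $X=\beta^{5/6}$ gives
$$E\det{}_+(\beta G-A)\lesssim\beta^{4/3}+\frac{\beta^{5/4}}{\alpha w_{-1}}.$$
Hence $\rho\lesssim\beta^{5/4}e^{2\alpha^2}$, and this range contributes $o(\beta/\alpha_*)$.

For the lower bound, take
$$2\sqrt{\log n}\le\alpha\le4\sqrt{\log n},\qquad\alpha^{-2}\le\lambda\le2\alpha^{-2}.$$
Then $w_0\asymp1$ and $w_{-1}\asymp w_1\lesssim n^{-2}$. With probability bounded below, $1\le A_1/\operatorname{sd}A_1\le2$ and $|\tilde A|\le\lambda A_1/2$. On this event, (7) is $\gtrsim\beta w_1/\alpha$. The matrix is then positive definite, since its first entry is positive.

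Hence $\rho\gtrsim\beta$ on a region of area $\asymp1/\sqrt{\log n}$. The total is of order $n\beta/\sqrt{\log n}$, as claimed.

(d) *Student sigmoids.* Put $\sigma=1/\alpha$ and $z=\lambda+i\sigma=\varrho e^{i\vartheta}$. Then $\varrho\lesssim1$, and
$$w_0=\sin^{\nu+1}\vartheta,\qquad w_y\asymp w_0(\varrho/|y|)^{\nu+1}\ \ (y\ne0),\qquad d\alpha\,d\lambda=\varrho\sigma^{-2}d\varrho\,d\vartheta.$$
Since $\psi=-(\nu+1)\sigma\operatorname{Re}(y-z)^{-1}$, polynomial division gives
$$A_k=-(\nu+1)\operatorname{Re}(z^kZ),\qquad Z=\frac\sigma zZ',\qquad Z'=\Big\langle\xi,\Pi\frac{wy}{y-z}\Big\rangle,\tag{8}$$
where the pairing is extended complex linearly. The second difference of $y/(y-z)$ is $2/(1-z^2)$. By (6), therefore, $S:=(E|Z|^2)^{1/2}\asymp\sigma w_1/\varrho$.

Let $\hat G,\hat A$ be the matrices in the basis $(1,u)$. By (8), $\hat A$ has eigenvalues $\pm(\nu+1)|Z|$. Furthermore,
$$\sqrt{\det\hat G}\asymp w_0w_1/\sigma,\qquad U:=\beta\operatorname{tr}\hat G\asymp\beta w_0^2\varrho^2/\sigma^2.$$
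Positive definiteness of $\beta\hat G-\hat A$ forces $|Z|\le U$. Since $\det\hat A\le0$,
$$\det{}_+(\beta\hat G-\hat A)\lesssim\beta^2\det\hat G+U|Z|\,1\{|Z|\le U\}.$$

One of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ has standard deviation at least $S/\sqrt2$. Hence
$$E[|Z|;|Z|\le U]\lesssim S\min\{1,(U/S)^2\}\le S\min\{1,(U/S)^{3/4}\}.$$
Substituting $U/S\asymp\beta\varrho^{-\nu-1}\sin^{\nu-2}\vartheta$ and using $\nu\ge1$, we obtain
$$\rho\,\varrho\sigma^{-2}\lesssim\beta^2+\beta(\sin\vartheta)^{-3/4}\min\{1,(\beta\varrho^{-\nu-1})^{3/4}\}.$$
Because $3(\nu+1)/4>1$, the integral in $(\varrho,\vartheta)$ is $O(\beta^{1+1/(\nu+1)})$.

For the lower bound, take $\pi/6\le\vartheta\le\pi/3$ and $\varrho\le c_1\beta^{1/(\nu+1)}$, with $c_1$ small. Put $X=\langle\xi,\Pi(w1_{y\ne0})\rangle$. By (6), $\operatorname{sd}X\asymp w_1$ and $E|Z'-X|^2\lesssim\varrho^2w_1^2$.

With probability bounded below, $1\le X/\operatorname{sd}X\le2$ and $|Z'-X|\le X/4$. On this event, (8) gives
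$$|A_0|\lesssim w_1,\qquad|A_1|\lesssim\varrho w_1,\qquad-A_2\gtrsim\varrho^2w_1 .$$
Here $w_0\asymp1$ and $w_1\lesssim c_1^{\nu+1}\beta$. For small $c_1$, it follows that $\det_+(\beta G-A)\gtrsim\beta\varrho^2w_1$. By (5), $\rho\,\varrho\sigma^{-2}\gtrsim\beta$ on this region.

The total is therefore of order $n\beta^{1+1/(\nu+1)}=n^{\nu/(2\nu+2)}$. ∎

## 5 Conclusion

The number of local maxima created by one redundant hidden unit follows one of three laws, and Pearson's differential equation decides which. The logistic and probit sigmoids, often treated as interchangeable, have different exponents.

The counts concern Gaussian noise and transitions in the interior of the input domain. Unbounded slopes have been treated only for equispaced scalar inputs. For Pearson sigmoids, the lower bounds have been proved only in expectation. Their limit distributions, and the case of several redundant units, are not settled here.

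## A Lemmas used in the proofs of Theorems 2 and 3

**Lemma 3.** *Consider a family of functions $k$ indexed by $a\in[1,B_n]$ and by a parameter in a fixed compact subset of a Euclidean space. Suppose that $|k|\le C$ and $Qk^2\le C/a$, and that $k$ is Lipschitz in its index, in supremum norm, with constant $O(n^C)$. Under (I1), $\sup a|(Q_n-Q)k|\to0$ almost surely.*

*For $X_i=i/n$ and uniform $Q$, $|(Q_n-Q)k|$ is at most $1/n$ times the total variation of $k$.*

*Proof.* For $0<\epsilon<1$, Bernstein's inequality bounds the probability of $a|(Q_n-Q)k|>\epsilon$ by $2\exp(-c\epsilon^2n/B_n)$. This decays faster than every power of $n$. A net of polynomial size and the Borel–Cantelli lemma give the first assertion. The second is the usual bound for Riemann sums. ∎

The moment condition holds if $|k|\lesssim(1+|u|)^{-1}$ or $|k|\lesssim1/a$. For $d=1$, (S) bounds the total variations uniformly. The lemma thus covers the functions defining $\Delta$, and the products used in Lemma 5.

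**Lemma 4.** *In the setting of Theorem 3, $\|v\|_1\lesssim\|v\|\log n$ for all $v\in V$ and $a\ge\alpha_0n$.*

*Proof.* We use the coordinates of the proof of Theorem 3.

For the probit, $v=wP$ with $P$ cubic. Interpolation at $y=-1,0,1,2$ bounds the coefficients of $P$ by $C\|v\|/w_2$. At every other integer, $w_y\lesssim w_2e^{-c|y|}$. Hence $\|v\|_1\lesssim\|v\|$.

For a Student sigmoid, $v=wP/|y-z|^2$ with $P$ cubic. Interpolation at $y=1,2,3,4$ gives $|v_y|\lesssim\|v\|\,|y|^{-\nu}$ for $y\ne0$, which suffices.

For tanh, $v=w(L+P\tanh u)$, with $L$ affine and $P$ quadratic. Interpolate $L+P$ at $k-2,k-1,k$, and $L-P$ at the opposite points. The coefficient norms satisfy
$$|L|+|P|\le Ck^2\|v\|\big/\min_{|y|\le k}w_y+Ck^4e^{-2\alpha_0k}|P|.$$
Fix $k$ large enough to absorb the last term. For $|y|>k$, we have $w_y\lesssim e^{-c|y|}\min_{|y'|\le k}w_{y'}$. Summation gives $\|v\|_1\lesssim\|v\|$. ∎

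**Lemma 5.** *In the setting of Theorem 2, if $r=0$, then $N_n(B_n)/B_n^d\ge C_*/d-o_p(1)$.*

*Proof.* Write $B=B_n$ and $d\mu=a^{d-1}da\,d\omega\,dt$.

(a) *Averaging over cells.* Fix $\epsilon>0$. Let $U_n$ consist of the units with $\epsilon B\le a\le(1-\epsilon)B$ and with $(\omega,t)$ at distance at least $\epsilon$ from the complement of $J$. For small $\delta$ and large $n$, the cells
$$C(u)=\{u+y\cdot\ell:|y|<\delta\},\qquad u\in U_n,$$
lie in the region counted by $N_n(B)$. Let $N(u)$ be the number of counted maxima whose unit is in $C(u)$, and let $v_\delta$ be the volume of $\{|y|<\delta\}$.

If $u'\in C(u)$, the bases $\ell$ at $u$ and $u'$ can be chosen to differ by a matrix $\mathrm{Id}+O(\delta)$. In the coordinate $y$ about $u'$, the density of $\mu$ at $u$ is $1+O(\delta)$. Hence $\mu\{u\in U_n:u'\in C(u)\}\le(1+C\delta)v_\delta$. Fubini's theorem gives
$$N_n(B)\ge\frac1{(1+C\delta)v_\delta}\int_{U_n}N(u)\,d\mu(u).\tag{9}$$

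(b) *The likelihood in one cell.* Fix $(a/B,\omega,t)$, and put
$$Z_n(y)=\sqrt{a/n}\,\langle\varepsilon,\ s(u+y\cdot\ell)-s(u)\rangle.$$
By Lemma 3, its covariance converges to the one given by (3), and $E(Z_n(y)-Z_n(y'))^2\lesssim|y-y'|^2$. Thus $Z_n$ converges weakly, in the uniform norm on $|y|\le\delta$, to a Gaussian field $Z$.

With $h$ as in the proof of Theorem 1, define
$$\Lambda(y)=\max_{|h|\le\log B}L_n(h,u+y\cdot\ell).$$
On this ball, the Hessian of $L_n(\cdot\,,u)$ is uniformly $-M+o_p(1)$. Its maximizer is therefore $\hat h=M^{-1}D^T\varepsilon/\sqrt n+o_p(1)$, with $D$ taken at $\theta_0$. The coordinate $\hat h_p$ has a nondegenerate normal limit.

We have $\|s(u+y\cdot\ell)-s(u)\|_1\lesssim(n/B)\log B$. Expanding the square gives, uniformly in $h$ and $y$,
$$L_n(h,u+y\cdot\ell)=L_n(h,u)+h_pa^{-1/2}Z_n(y)+O(B^{-1}\log^3B).$$
By strong concavity of $L_n(\cdot\,,u)$, all maximizers defining $\Lambda$ are interior with probability tending to one. For the same reason, uniformly in $y$,
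$$\tilde\Lambda(y):=\frac{\sqrt a\,(\Lambda(y)-\Lambda(0))}{|\hat h_p|}=\operatorname{sgn}(\hat h_p)Z_n(y)+o_p(1).$$

(c) *Two cells.* Take two units with different hyperplanes. The covariance between either field $Z_n$ and either vector $D^T\varepsilon/\sqrt n$ is $O(B^{-1/2}\log B)$. The covariance between the two fields is at most
$$CB\,Q_n\big[(1+|u|)^{-1}(1+|u'|)^{-1}\big].$$
This tends to zero. Indeed, Lemma 3 replaces $Q_n$ by $Q$. The set $\{|u|,|u'|\le\lambda\}$ has measure $o(1/B)$ for fixed $\lambda$, and its complement contributes $O(\lambda^{-1/2})$ by the Cauchy–Schwarz inequality.

The limiting fields are thus independent of each other and of the signs. Since they are symmetric, the two processes $\tilde\Lambda$ converge jointly to independent fields with the laws of the corresponding $Z$.

(d) *Counting.* For a continuous function $F$, let $\Psi(F)$ be the supremum of the number of disjoint closed balls in $\{|y|<\delta\}$ on each of which the maximum of $F$ exceeds its boundary maximum. This functional is lower semicontinuous. It is therefore the increasing limit of bounded, continuous, nonnegative functionals $\Psi_k$.

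On the event that the maximizers are interior, $N(u)\ge\Psi_k(\tilde\Lambda)$. Multiply the right side by the indicator of that event. By (b) and (c), its mean tends to $E\Psi_k(Z)$, and its covariance at distinct hyperplanes tends to zero. Bounded convergence and Chebyshev's inequality give
$$B^{-d}\int_{U_n}N(u)\,d\mu\ge B^{-d}\int_{U_n}E\Psi_k(Z)\,d\mu-o_p(1).$$

Finally, $\Psi(Z)$ is at least the number of nondegenerate local maxima of $Z$. By (S), the second derivatives of $Z$ are Lipschitz in mean square. By Proposition 1, its gradient and Hessian are jointly nondegenerate for small $\delta$. The Gaussian Kac–Rice formula ([12], Section 11.2) gives the expected number of these maxima as
$$\int_{|y|<\delta}p_{\nabla Z(y)}(0)\,E\big[\det{}_+(-\nabla^2Z(y))\mid\nabla Z(y)=0\big]\,dy .$$
The integrand is continuous in $(y,\omega,t)$ and equals (4) at $y=0$. Substituting in (9) and letting $k\to\infty$, $\delta\to0$ and $\epsilon\to0$, in this order, proves the lemma. ∎
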